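\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{array,tabularx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{The limits of amenability tests for univariate functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amenability and compatibility are conditions under which backward stable algorithms are forward stable and forward stable algorithms can be composed. Beltr\'an has given simple sufficient tests for both, for univariate real analytic functions. We study how far such tests can be improved. For real sums of terms $c\,x^\lambda(\log x)^m$ on $(0,\infty)$, with $c$ and $\lambda$ algebraic, amenability is decidable if the imaginary parts of the exponents span a rational vector space of dimension at most one. With dimension two we construct a sum that is amenable exactly when a given real number is badly approximable, and with dimension three a family that has no amenable member exactly when Littlewood's conjecture holds. For elementary functions in general no complete test exists: on a computable sequence of formulas, amenability, compatibility and the existence of a forward stable algorithm are all $\Sigma^0_2$-complete. As usual, algorithms are assumed to round their input.
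\end{abstract}

\section{Introduction}
A stability proof for a floating point algorithm is normally assembled from parts: backward errors are converted into forward errors, and the bounds for successive subroutines are combined. Neither step is always valid. Beltr\'an, Noferini and Vannieuwenhoven \cite{BNV} proved that the first one is valid for {\em amenable} functions, and the second one for amenable functions that are {\em compatible}.

These two properties depend on the functions and not on the algorithms, so one would like to read them off a formula. Beltr\'an \cite{B} gave sufficient tests for univariate real analytic functions, and used them to compile a table of amenable ones. The table contains the sums $\sum a_jx^{\alpha_j}$ with real exponents, the exponential, the logarithm, and one function that oscillates infinitely often, namely $\sin(\log x)=\operatorname{Im}x^{i}$. Can the table be extended to all sums with complex exponents? Can the tests be refined until they settle every elementary function?

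An example shows what stands in the way. For a real number $\alpha$ and $x>0$, let
\begin{equation}\label{eq:example}
f(x)=\sin(\log x)+v\left(3v^4-10v^2+15+(\log x)^2\sin^2(\alpha\log x)\right),\quad v=x\sin(\log x).
\end{equation}
If $\alpha=\sqrt2$, then $f$ passes the test of \cite{B} and is amenable. If $\alpha=e$, then $f$ has no forward stable algorithm at all. If $\alpha=\sqrt[3]2$, then $f$ is amenable if and only if the continued fraction of $\sqrt[3]2$ has bounded partial quotients.

In this work we prove a general theorem behind this example, and use it to locate the limits of the tests. For sums with a single frequency of oscillation and algebraic data, the test of \cite{B} can be turned into a decision procedure. With two or three frequencies, amenability contains classical questions of Diophantine approximation. If roots of $1+(\log x)^2$ and sines of their powers are also allowed, amenability is undecidable, and we find its exact degree of undecidability. The Diophantine and undecidability results have counterparts for compatibility. We do not settle whether the case of two frequencies is decidable.

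We know of no earlier hardness results for amenability or compatibility, but the closest work on other properties of functions has supplied several ideas. Chonev, Ouaknine and Worrell \cite{COW} studied whether an exponential polynomial has infinitely many zeros. They proved decidability for one frequency and Diophantine hardness for two, the latter in the line of \cite{OW}. We adapt their semialgebraic argument, and we borrow their use of a second frequency to express rational approximation. The encoding of Diophantine equations by sines goes back to Richardson \cite{Richardson}, with refinements by Laczkovich \cite{Laczkovich}. The main new ingredient is Theorem \ref{th:transfer}, which converts the asymptotic positivity of a sequence into numerical stability.

We first recall the concepts we need from \cite{B,BNV}. All functions whose stability is discussed are real analytic on $(0,\infty)$ and not identically zero.

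\subsection{Floating point algorithms}
For $u=2^{-t}$, the system $\F_u$ consists of $0$ and the numbers $\pm m2^j$ with $m,j\in\Z$ and $2^{t-1}\leq m<2^t$. The map $\fl_u:\R\to\F_u$ rounds to nearest, with ties towards zero. An algorithm $\hat f$ is a Blum--Shub--Smale machine, and $\hat f^u(x)$ is its output, if any, when the input, the constants and the result of each operation are rounded by $\fl_u$. Our lower bounds on algorithms use only that $\hat f^u(x)$ is determined by $u$ and $\fl_u(x)$.

\subsection{The condition number and stability}
We put $\dist(x,y)=|\log(y/x)|$ if $xy>0$, $\dist(0,0)=0$, and $\dist(x,y)=\infty$ in all other cases. The condition number is $\kappa(f,x)=|xf'(x)/f(x)|$, with the value $\infty$ at the zeros of $f$, and $\mu(f,x)=1+\kappa(f,x)$.

\begin{definition}
An algorithm $\hat f$ is {\em forward stable} for $f$, with constant $C$, if for all $x>0$,
\[
u<\frac1{C\mu(f,x)}\ \Rightarrow\ \dist(\hat f^u(x),f(x))\leq Cu\mu(f,x).
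\]
It is {\em mixed stable} if, for some $C$, all $x>0$ and all $u<1/C$, there is a $y$ with $\dist(x,y)\leq Cu$ and $\dist(\hat f^u(x),f(y))\leq Cu$.
\end{definition}

\subsection{Amenability, compatibility and the test}
On the domain $(0,\infty)$ the definitions read as follows.

\begin{definition}
The function $f$ is {\em amenable}, with constant $C$, if whenever $\mu(f,x)<\infty$,
\[
\dist(x,y)<\frac1{C\mu(f,x)}\ \Rightarrow\ \mu(f,y)\leq C\mu(f,x).
\]
Two functions $g$ and $h$, with $h>0$, are {\em compatible} if there is a constant $C$ such that $\mu(g,h(x))\,\mu(h,x)\leq C\mu(g\circ h,x)$ for all $x>0$.
\end{definition}

\begin{theorem}[\cite{BNV}; see {\cite[Theorem 1.8]{B}}]\label{th:BNV}
Every mixed stable algorithm for an amenable function is forward stable.
\end{theorem}

We say that $f$ {\em passes the test} if
\[
H(f,x)=\frac{x^2f(x)f''(x)}{f(x)^2+x^2f'(x)^2}
\]
stays bounded as $x\to0$ and as $x\to\infty$. By \cite[Proposition 2.4]{B}, such an $f$ is amenable, provided that $\kappa(f,x)$ blows up when the distance from $x$ to the zeros of $f$ tends to $0$. We will see in Lemma \ref{lem:test} that this proviso is automatic. The test is not necessary in general: for $2x+\sin x$ the condition number is bounded, which implies amenability, while $H$ is unbounded.

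\section{Main results}
This section contains the general statements. Examples follow in Section \ref{sec:examples} and proofs in Section \ref{sec:proofs}.

\subsection{From sequences to stability}
Call $W:\R\to[0,\infty)$ {\em admissible} if it is real analytic and $W,W',W''$ grow at most polynomially at $\pm\infty$. With $v=x\sin(\log x)$, define
\begin{align*}
f_W(x)&=\sin(\log x)+v\left(3v^4-10v^2+15+W(\log x)\right),\\
h_W(x)&=x-\frac{x\sin(2\log x)}{2\left(1+x^{-1}+v^2+W(\log x)\right)}.
\end{align*}

\begin{theorem}\label{th:transfer}
Let $W$ be admissible. Then $h_W$ is positive and amenable, and the following are equivalent:
\begin{enumerate}
\item $\liminf W(n\pi)>0$ as the integer $n$ tends to $+\infty$.
\item $f_W$ passes the test.
\item $f_W$ is amenable.
\item The amenable functions $\exp$ and $h_W$ are compatible.
\end{enumerate}
If they fail, $f_W$ has no forward stable algorithm. If they hold and $W$ is computable, it has one. Moreover, if $C$ is an amenability constant of $f_W$, or the constant of a forward stable algorithm for $f_W$, then for every integer $n\geq2$,
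\begin{equation}\label{eq:lower}
C\geq\frac1{128\,\Delta_n},\qquad\Delta_n=W(n\pi)+e^{-n\pi}\Big(1+\max_{|s-n\pi|\leq1}|W'(s)|\Big).
\end{equation}
\end{theorem}

Here a function is computable if a Turing machine can approximate its values to any requested accuracy. The construction rests on the polynomial $3v^5-10v^3+15v$, whose derivative is $15(v^2-1)^2$. It is increasing, but has two flat points at which its values have opposite signs. The substitution $v=x\sin(\log x)$ squeezes a copy of both points into a window of relative width about $e^{-n\pi}$ around $x=e^{n\pi}$, and $W(n\pi)$ controls the slope there. If the slope is small, the condition number promises an accuracy that the rounded input cannot deliver.

\subsection{A class where the test is a decision procedure}
A {\em complex power sum} is a real valued function of the form
\[
f(x)=\sum_{j=1}^Jc_j\,x^{\lambda_j}(\log x)^{m_j},\qquad c_j,\lambda_j\in\mathbb C,\quad m_j\in\Z,\ m_j\geq0.
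\]
Its {\em number of frequencies} is the dimension of the $\Q$-span of the numbers $\operatorname{Im}\lambda_j$. It has {\em algebraic data} if all $c_j$ and $\lambda_j$ are algebraic. The power sums of \cite{B} have no frequencies, and $\sin(\log x)$ has one.

\begin{theorem}\label{th:one}
A complex power sum is amenable if and only if it passes the test. There is an algorithm that decides amenability for complex power sums with algebraic data and at most one frequency.
\end{theorem}

Both answers occur with one frequency: take $W=1$ and $W=0$ in Theorem \ref{th:transfer}.

\subsection{A class where no test is complete}
A set of positive integers is $\Sigma_2^0$ if it has the form $\{\ell:\exists i\,\forall j\ \mathcal R(\ell,i,j)\}$ with $\mathcal R$ decidable. It is $\Sigma_2^0$-complete if, in addition, every $\Sigma_2^0$ set reduces to it by a computable map. Let $S_1,S_2,\ldots$ be a standard list of the computably enumerable sets of positive integers. Then $\{\ell:S_\ell\text{ is finite}\}$ is $\Sigma_2^0$-complete, so neither this set nor its complement is computably enumerable \cite[Chapter IV]{Soare}.

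\begin{theorem}\label{th:undecidable}
There are an integer $N\geq1$ and an expression $G_\ell(y)$, polynomial with coefficients in $\Q[1/\pi]$ in $\ell$, $y$ and finitely many of the functions $\sin(\pi y^j)$, $\sin(2\pi y^j)$ with $j\geq1$ an integer, with the following property. For every integer $\ell\geq1$ the function
\[
W_\ell(s)=G_\ell\big((1+s^2)^{1/N}\big)
\]
is admissible and, writing $f_\ell=f_{W_\ell}$ and $h_\ell=h_{W_\ell}$, each of these statements holds if and only if $S_\ell$ is finite:
\begin{enumerate}
\item $f_\ell$ passes the test.
\item $f_\ell$ is amenable.
\item $f_\ell$ has a forward stable algorithm.
\item The amenable functions $\exp$ and $h_\ell$ are compatible.
\end{enumerate}
In particular, each of the four statements defines a $\Sigma_2^0$-complete set of indices.
\end{theorem}

Consequently, any correct mechanical procedure for certifying amenability misses infinitely many amenable $f_\ell$, and any correct procedure for refuting it misses infinitely many $f_\ell$ that have no forward stable algorithm. The first part of the next result shows that the lower bound for amenability is optimal.

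\begin{proposition}\label{prop:upper}
If $g_\ell$ and $g_\ell'$ are computable uniformly in $\ell$, then $\{\ell:g_\ell\text{ is amenable}\}$ is $\Sigma_2^0$. For the sequence of Theorem \ref{th:undecidable}, no computable integer function of $\ell$ gives an amenability constant for every amenable $f_\ell$.
\end{proposition}

\section{Some functions whose amenability is hard to decide}\label{sec:examples}
We now apply Theorem \ref{th:transfer} to choices of $W$ for which $f_W$ is a complex power sum. The outcome is collected in Table \ref{tab:examples}. We write $\|z\|$ for the distance from $z$ to $\Z$, so that $2\|z\|\leq|\sin\pi z|\leq\pi\|z\|$. The theorems of Dirichlet, Roth and Kronecker used below can be found in \cite{Cassels}.

\subsection{Two frequencies}
Let $W(s)=s^{2p}\sin^{2q}(\alpha s)$ with $p,q$ positive integers. Then $f_W$ has at most two frequencies, and
\[
f_W\text{ is amenable}\iff\liminf_{n\to\infty}n^{p/q}\|n\alpha\|>0.
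\]
If $p<q$ this never holds, since $\liminf n\|n\alpha\|\leq1$ by Dirichlet's theorem.

If $p=q$ it says that $\alpha$ is badly approximable, that is, irrational with bounded partial quotients. The case $p=q=1$ is \eqref{eq:example}. This proves the claims in the introduction, because the partial quotients of $\sqrt2$ are bounded and those of $e$ are not. It also shows that an extension of the algorithm of Theorem \ref{th:one} to two frequencies would decide which real algebraic numbers are badly approximable. As far as we know, the answer is not known for any algebraic number of degree at least three; see \cite{COW}.

If $p>q$ and $\alpha$ is algebraic and irrational, Roth's theorem gives $\|n\alpha\|\geq cn^{-p/q}$ for some $c>0$, so $f_W$ is amenable. Conversely, an amenability constant $C$ yields by \eqref{eq:lower} that $W(n\pi)\geq1/(256C)$ for all $n$ beyond a computable bound. Hence a method for computing amenability constants of these functions would make Roth's theorem effective.

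\subsection{Three frequencies}
Let $W(s)=s^2\sin^2(\alpha s)\sin^2(\beta s)$. Then
\[
f_W\text{ is amenable}\iff\liminf_{n\to\infty}n\|n\alpha\|\,\|n\beta\|>0.
\]
Littlewood's conjecture asserts that this lower limit vanishes for all real $\alpha,\beta$. It is therefore equivalent to the statement that none of these functions is amenable.

\subsection{Sums without logarithmic factors}
All sums $\sum c_jx^{\lambda_j}$ with real exponents are amenable \cite[Section 3.3]{B}. With complex algebraic data, deciding their amenability is coNP-hard. Indeed, given integers $a_1,\ldots,a_m$, let $p_1,\ldots,p_m$ be the first $m$ primes and put
\begin{equation}\label{eq:partition}
W(s)=\Big(\sum_{j=1}^ma_j\sin(\sqrt{p_j}\,s)\Big)^2+\sum_{j=1}^m\cos^2(\sqrt{p_j}\,s).
\end{equation}
The numbers $1,\sqrt{p_1},\ldots,\sqrt{p_m}$ are linearly independent over $\Q$. By Kronecker's theorem, every tail of the sequence $(n\pi\sqrt{p_1},\ldots,n\pi\sqrt{p_m})$ is dense modulo $2\pi$. Thus $\liminf W(n\pi)$ is the minimum of $(\sum a_j\sin\theta_j)^2+\sum\cos^2\theta_j$ over the torus. It vanishes if and only if $\sum\pm a_j=0$ for some choice of signs, which is the NP-complete partition problem \cite{Karp}. Expanding $f_W$ gives $O(m^2)$ terms $cx^\lambda$ with $c\in\Q(i)$ and $\lambda$ algebraic of degree at most $8$, and takes polynomial time.

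\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabularx}{\textwidth}{|c|c|X|}
\hline
$\sharp$ & $W(s)$ & When $f_W$ is amenable\\
\hline
(1) & a constant $c\geq0$ & $c>0$\\
\hline
(2) & $s^2\sin^2(\alpha s)$ & $\alpha$ is badly approximable\\
\hline
(3) & $s^{2p}\sin^{2q}(\alpha s)$ & $\liminf n^{p/q}\|n\alpha\|>0$\\
\hline
(4) & $s^2\sin^2(\alpha s)\sin^2(\beta s)$ & $(\alpha,\beta)$ violates Littlewood's conjecture\\
\hline
(5) & as in \eqref{eq:partition} & $\sum\pm a_j\neq0$ for all choices of signs\\
\hline
(6) & $W_\ell(s)$ & $S_\ell$ is finite\\
\hline
\end{tabularx}
\caption{Necessary and sufficient conditions for the amenability of $f_W$, and for the compatibility of $\exp$ and $h_W$. When the condition fails, $f_W$ has no forward stable algorithm.}
\label{tab:examples}
\end{table}

\section{Proofs of the main results}\label{sec:proofs}
We work in the variable $s=\log x$, in which $\dist$ is the usual distance. We write $F(s)=f(e^s)$ and $k=F'/F$, so that $\mu(s):=\mu(f,e^s)=1+|k(s)|$.

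\subsection{Two lemmas}
\begin{lemma}\label{lem:test}
The function $f$ passes the test if and only if
\begin{equation}\label{eq:test}
F''/F=O(1+k^2)\quad\text{as }|s|\to\infty,\ F(s)\neq0.
\end{equation}
In that case both hypotheses of \cite[Proposition 2.4]{B} hold and $f$ is amenable.
\end{lemma}

\begin{proof}
The equivalence follows from $H=(F''/F-k)/(1+k^2)$. Assume \eqref{eq:test}. Since $k'=F''/F-k^2$, the quotient $k'/(1+k^2)$ is bounded for large $|s|$. Near a zero $s_0$ of $F$ of order $m$, the function $k-m/(s-s_0)$ is analytic, so the quotient tends to $-1/m$. Hence $|k'|\leq\Lambda(1+k^2)$ wherever $F\neq0$, for some $\Lambda\geq1$.

Let $\nu=(1+k^2)^{-1/2}$, extended by $0$ at the zeros of $F$. It is continuous and $|\nu'|\leq\Lambda$ outside a discrete set, so it is $\Lambda$-Lipschitz. In particular $\kappa\to\infty$ when the distance to the zeros tends to $0$. Finally, $1/\nu\leq\mu\leq\sqrt2/\nu$. Therefore $|s-s'|<1/(2\Lambda\mu(s))$ implies $\nu(s')\geq\nu(s)/2$, and then $\mu(s')\leq2\sqrt2\,\mu(s)$.
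\end{proof}

\begin{lemma}\label{lem:round}
If $x,y>0$ and $0<\delta=\dist(x,y)\leq2^{-7}$, there is a unit roundoff $u<16\delta$ with $\fl_u(x)=\fl_u(y)$.
\end{lemma}

\begin{proof}
Choose $t\geq4$ with $2^{-t-4}<\delta\leq2^{-t-3}$. If $x$ and $y$ round differently at precision $t$, the closed interval between them contains the midpoint of two consecutive elements of $\F_{2^{-t}}$. This midpoint has exactly $t+1$ significant binary digits. If they also round differently at precision $t+1$, the interval contains a number with exactly $t+2$ significant digits. These are two distinct elements of $\F_{2^{-t-2}}$, so $\delta\geq\log(1+2^{-t-2})>2^{-t-3}$, a contradiction. Thus $u=2^{-t}$ or $u=2^{-t-1}$ works.
\end{proof}

\subsection{Proof of Theorem \ref{th:transfer}}
Put
\[
v=e^s\sin s,\qquad w=W(s)+e^{-s},\qquad b=3v^4-10v^2+15,\qquad B=b+w.
\]
Then $F(s)=f_W(e^s)=vB$. As $2v^4-10v^2+14>0$, we have $1+v^4\leq b\leq15(1+v^4)$. So $F$ has the sign of $v$, and its zero set is $\pi\Z$. For $s\notin\pi\Z$ let $\sigma=|\sin s|$ and $\chi=v'/v=1+\cot s$. Then $v''/v=2\cot s$ and
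\begin{equation}\label{eq:chi}
\frac1{\sqrt2\,\sigma}\leq1+|\chi|\leq\frac3\sigma.
\end{equation}
Differentiation gives
\begin{align}
B'&=(12v^4-20v^2)\chi+w',\notag\\
B''&=(36v^4-20v^2)\chi^2+2(12v^4-20v^2)\cot s+w'',\notag\\
\frac{F''}F&=2\cot s+2\chi\frac{B'}B+\frac{B''}B,\label{eq:second}\\
k&=\chi R+\frac{w'}B,\qquad\text{where }R=\frac{15(v^2-1)^2+w}{B}.\label{eq:k}
\end{align}

\paragraph{Item 1 implies items 2 and 3.}
We have $B\geq e^{-s}$, and also $B\geq1+v^4\geq|v|=e^s\sigma$. Since $W$ is admissible, it follows that
\begin{equation}\label{eq:w}
\frac{|w'|+|w''|}B=\begin{cases}O(1)&\text{as }s\to-\infty,\\ o(1/\sigma)&\text{as }s\to+\infty.\end{cases}
\end{equation}
At both ends we thus have $B'/B=O(\sigma^{-1})$ and $B''/B=O(\sigma^{-2})$, so $F''/F=O(\sigma^{-2})$ by \eqref{eq:second}. By Lemma \ref{lem:test} it is enough to prove that $1/\sigma=O(1+|k|)$ at both ends.

As $s\to-\infty$ we have $v\to0$ and $R\to1$, and the claim follows from \eqref{eq:chi}, \eqref{eq:k} and \eqref{eq:w}.

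Now let $s\to+\infty$. If $|v|\leq2$, then $|s-n\pi|\leq\pi e^{-s}$ for some integer $n$, so $W(s)=W(n\pi)+o(1)$. By item 1 there is $c_0>0$ such that, for large $s$,
\begin{equation}\label{eq:c0}
|v|\leq2\ \Rightarrow\ w\geq c_0.
\end{equation}
For $|v|\leq2$ we have $b\leq23$, and hence $R\geq c_0/(23+c_0)$. For $|v|\geq2$ we have $(v^2-1)^2\geq(1+v^4)/2$, and hence $R\geq1/2$. So $R\geq c_1$ for some $c_1\in(0,1)$, and
\[
1+|k|\geq c_1(1+|\chi|)-o(1/\sigma)\geq\frac{c_1}{2\sigma}
\]
for large $s$, as required.

\paragraph{The lower bound \eqref{eq:lower}.}
Fix $n\geq2$. Let $\epsilon=e^{-n\pi}<2^{-9}$ and $L=1+\max_{|s-n\pi|\leq1}|W'(s)|$, so that $\Delta_n=W(n\pi)+\epsilon L$. The values $v(n\pi\pm2\epsilon)$ have opposite signs and modulus $\epsilon^{-1}e^{\pm2\epsilon}\sin2\epsilon>1$. Hence there are points $s_+,s_-$ within $2\epsilon$ of $n\pi$ with $v(s_\pm)=\pm1$. At both points $1/\sigma=e^s\leq e^{2\epsilon}/\epsilon$, and
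\[
B\geq8,\qquad 0\leq R\leq\frac w8,\qquad|\chi|\leq\frac2\epsilon,\qquad w\leq W(n\pi)+2\epsilon L,\qquad|w'|\leq L.
\]
From \eqref{eq:k} we obtain
\begin{equation}\label{eq:mu}
\mu(s_\pm)\leq1+\frac{W(n\pi)}{4\epsilon}+\frac L2+\frac L8\leq\frac{2\Delta_n}\epsilon.
\end{equation}

Suppose that $C$ is an amenability constant. As $\mu(n\pi)=\infty$ and $|s_+-n\pi|\leq2\epsilon$, we must have $2\epsilon\geq1/(C\mu(s_+))$. By \eqref{eq:mu}, $C\geq1/(4\Delta_n)$.

Suppose instead that $\hat f$ is forward stable with a constant $C<1/(128\Delta_n)$. Let $x_\pm=e^{s_\pm}$, so that $0<\dist(x_+,x_-)\leq4\epsilon$. Lemma \ref{lem:round} provides $u<64\epsilon$ with $\fl_u(x_+)=\fl_u(x_-)$, and \eqref{eq:mu} gives $Cu\mu(s_\pm)<1$. The algorithm must then return one and the same number on both inputs, at finite distance from $f_W(x_+)>0$ and from $f_W(x_-)<0$. No such number exists. This proves \eqref{eq:lower}.

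If item 1 fails, then $\liminf\Delta_n=0$. By \eqref{eq:lower}, $f_W$ is not amenable and has no forward stable algorithm. Together with Lemma \ref{lem:test}, this shows that items 1, 2 and 3 are equivalent.

\paragraph{Compatibility.}
Write $h=h_W$. Then $h(e^s)=e^s(1-A)$, where $A=\sin(2s)/(2D)$ and $D=1+v^2+w$. As $|A|\leq1/2$, we have $x/2\leq h(x)\leq3x/2$. Also
\[
\kappa(h,e^s)=\Big|1-\frac{A'}{1-A}\Big|,\qquad
A'=\frac{\cos2s}D-\frac{2v^2\cos^2s}{D^2}-\frac{\sin2s}D\cdot\frac{v^2+w'/2}D.
\]
As $s\to-\infty$, both $A$ and $A'$ tend to $0$, because $D\geq e^{-s}$ and $w'=O(e^{-s})$. As $s\to+\infty$, we use
\[
\frac{|\sin2s|}D\leq\frac{2e^{-s}|v|}{1+v^2}\leq e^{-s}.
\]
It shows that $A$ and the last term of $A'$ tend to $0$. The other two terms are bounded, so
\begin{equation}\label{eq:kh}
\kappa(h,e^s)=1-\frac{\cos2s}D+\frac{2v^2\cos^2s}{D^2}+o(1)\quad\text{as }s\to+\infty.
\end{equation}
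Thus $\kappa(h,\cdot)$ is bounded on $(0,\infty)$, and $h$ is amenable. The exponential is amenable by \cite[Table 2]{B}.

Since $\kappa(\exp,y)=y$, compatibility means that
\[
(1+h(x))(1+\kappa(h,x))\leq C\big(1+h(x)\kappa(h,x)\big)\quad\text{for all }x>0.
\]
As $\kappa(h,\cdot)$ is bounded and $x/2\leq h(x)\leq3x/2$, such a $C$ exists if and only if $\liminf_{x\to\infty}\kappa(h,x)>0$. If item 1 holds, \eqref{eq:c0} gives $D\geq1+\min(4,c_0)$ for large $s$, and \eqref{eq:kh} is at least $1-1/D+o(1)$, so this lower limit is positive. If item 1 fails, $D(n\pi)\to1$ along a subsequence, and there $\kappa(h,e^{n\pi})=1-1/D(n\pi)+o(1)\to0$. Hence items 1 and 4 are equivalent.

\paragraph{Existence of an algorithm.}
Assume that $W$ is computable, so that $f_W$ is computable too. A machine running in $\F_u$ finds $t$ as the least $j\geq1$ with $\fl_u(1+2^{-j})=1$. It reads the exponent and the digits of $z=\fl_u(x)$ by comparisons, doublings, halvings and subtractions of $1$ from numbers in $[1,2)$, all of which are exact. It can also simulate any Turing machine exactly, by storing only zeros and ones.

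The machine approximates $f_W(y)$ in parallel for all rational $y\in[z,z(1+u)]$, until it certifies that one of these values is nonzero. This happens because the zeros of $f_W$ are isolated. It then computes the digits of an element of $\F_u$ at distance at most $3u$ from that value, and builds this element exactly from its digits. The algorithm is mixed stable. If $f_W$ is amenable, it is forward stable by Theorem \ref{th:BNV}. \qed

\subsection{Proof of Theorem \ref{th:one}}
By Lemma \ref{lem:test}, passing the test implies amenability. For the converse, note that $F$ solves an equation $F^{(d)}+\sum_{j<d}a_jF^{(j)}=0$ with real constant coefficients, and we may take $d\geq3$. For $0<r\leq1$, the function $\Psi(\tau)=F(s+r\tau)$ solves
\[
\Psi^{(d)}+\sum_{j<d}a_jr^{d-j}\Psi^{(j)}=0.
\]
Consider all solutions of this last equation with $r\in[0,1]$ and with initial vector $(\Psi(0),\ldots,\Psi^{(d-1)}(0))$ of norm one. The quantity $\max_{|\tau|\leq1}|\Psi(\tau)|$ is positive and continuous on this compact set of parameters, so it has a positive minimum. By homogeneity there is $K$ such that
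\[
r^2|F''(s)|\leq K\max_{|\tau|\leq r}|F(s+\tau)|\qquad(s\in\R,\ 0<r\leq1).
\]
Let $f$ be amenable with constant $C\geq1$, let $F(s)\neq0$, and take $r=1/(2C\mu(s))$. On $[s-r,s+r]$ the function $F$ has no zeros and $|k|\leq C\mu(s)$, so $|F|\leq e^{1/2}|F(s)|$ there. Hence $|F''(s)/F(s)|\leq4e^{1/2}KC^2\mu(s)^2$, which gives \eqref{eq:test}.

It remains to decide \eqref{eq:test} for algebraic data and at most one frequency. We adapt the proof of \cite[Theorem 8]{COW}. It is enough to treat $s\to+\infty$, since $F(-s)$ has the same form as $F(s)$. We can compute real algebraic numbers $\beta>0$ and $\rho_1,\ldots,\rho_p$, and a polynomial $E$ with real algebraic coefficients, such that
\[
C^2(F^2+F'^2)^2-(FF'')^2=E(C,\gamma(s),\cos\beta s,\sin\beta s),
\]
where $\gamma(s)=(s,e^{\rho_1s},\ldots,e^{\rho_ps})$. Call $C\in\R$ {\em good} if this expression is nonnegative for all large $s$. We must decide whether a good $C$ exists. Consider the semialgebraic sets
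\[
Y_C=\{X\in\R^{p+1}:E(C,X,\xi,\eta)<0\text{ for some }\xi,\eta\text{ with }\xi^2+\eta^2=1\}.
\]
A real polynomial evaluated at $\gamma(s)$ is a finite linear combination of terms $s^je^{\rho s}$, so its sign is eventually constant. Hence $\gamma(s)$ eventually stays inside, or eventually stays outside, any given semialgebraic set.

If $\gamma(s)$ eventually stays outside $Y_C$, then $C$ is good. Suppose that it eventually stays inside. By semialgebraic choice and cell decomposition \cite[Chapters 3 and 6]{vdD}, we can choose witnesses $\xi(X),\eta(X)$ and split $Y_C$ into finitely many semialgebraic pieces, on each of which $\xi$ and $\eta$ are continuous and have constant signs. The curve $\gamma$ eventually stays in one piece. From then on the witness at $\gamma(s)$ equals $(\cos\theta(s),\sin\theta(s))$ with $\theta$ continuous and bounded. By the intermediate value theorem, $\beta s-\theta(s)\in2\pi\Z$ for arbitrarily large $s$, so $C$ is not good.

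Thus $C$ is good if and only if $\gamma(s)\notin Y_C$ for all large $s$. Quantifier elimination \cite{BPR} describes the condition $X\in Y_C$ by the signs of finitely many polynomials in $(C,X)$. At $X=\gamma(s)$ each of them takes the form $\sum P_{\rho,j}(C)s^je^{\rho s}$, where the $P_{\rho,j}$ are polynomials and the pairs $(\rho,j)$ are distinct. The $\rho$ are algebraic, so the pairs can be effectively sorted in decreasing lexicographic order. The eventual sign is that of the first nonzero $P_{\rho,j}(C)$, or zero if there is none. The good values of $C$ therefore form an explicitly given semialgebraic subset of $\R$, and we can decide whether it is empty. \qed

\subsection{Proof of Theorem \ref{th:undecidable}}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Matiyasevich}, there is one polynomial $P$ with integer coefficients such that, for all $\ell\geq1$,
\[
S_\ell=\{a_1\in\Z:P(\ell,a_1,\ldots,a_m)=0\text{ for some }a_2,\ldots,a_m\in\Z\}.
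\]
We will store the $a_j$ in the integers nearest to $y^2,y^4,y^8,\ldots$ Let
\[
\Pi_\ell(n_1,\ldots,n_{m+1})=P(\ell,n_2-n_1^2,\ldots,n_{m+1}-n_m^2),
\]
and let $d\geq2$ be a bound, independent of $\ell$, for its degree in the $n_j$. Put $M=2^{m+1}d$, and let $T$ be a Taylor polynomial of $\arcsin$ with $\arcsin z-T(z)=O(|z|^M)$ as $z\to0$. Define
\[
z_j(y)=y^{2^j}-\frac1{2\pi}T\big(\sin(2\pi y^{2^j})\big),\qquad1\leq j\leq m+1,
\]
and
\begin{multline*}
G_\ell(y)=y^2\sum_{j=1}^{m+1}\sin^2(\pi y^{2^j})+\Pi_\ell(z_1,\ldots,z_{m+1})^2\\
+\big((z_2-z_1^2)\sin\pi y-1\big)^2+\sin^2\pi y.
\end{multline*}
This expression has the form stated in the theorem, and it is a sum of squares.

\begin{lemma}\label{lem:G}
We have $\liminf_{y\to\infty}G_\ell(y)>0$ if and only if $S_\ell$ is finite.
\end{lemma}

\begin{proof}
Fix $\ell$. Consider first any sequence $y\to\infty$ along which
\begin{equation}\label{eq:near}
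y^{2^j}=n_j+\delta_j,\qquad n_j\in\Z,\quad\delta_j=O(1/y)\qquad(1\leq j\leq m+1).
\end{equation}
For large $y$ we have $2\pi\delta_j=\arcsin(\sin(2\pi y^{2^j}))$, and so $z_j-n_j=O(y^{-M})$. All $n_j$ and $z_j$ are $O(y^{2^{m+1}})$. On a box of that size, the gradient of a fixed polynomial of degree at most $d$ is $O(y^{2^{m+1}(d-1)})$. By the choice of $M$,
\begin{equation}\label{eq:recover}
\begin{aligned}
\Pi_\ell(z_1,\ldots,z_{m+1})&=\Pi_\ell(n_1,\ldots,n_{m+1})+o(1),\\
z_2-z_1^2&=n_2-n_1^2+o(1).
\end{aligned}
\end{equation}

Suppose that $G_\ell(y)\to0$ along a sequence $y\to\infty$. The first term of $G_\ell$ gives \eqref{eq:near}. By the second term and \eqref{eq:recover}, the integer $\Pi_\ell(n_1,\ldots,n_{m+1})$ is eventually $0$, so that $n_2-n_1^2\in S_\ell$. The last two terms give $(z_2-z_1^2)\sin\pi y\to1$ and $\sin\pi y\to0$. Hence $|n_2-n_1^2|\to\infty$, and $S_\ell$ is infinite.

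Conversely, fix $a_1\in S_\ell$ and witnesses $a_2,\ldots,a_m$. Choose $\theta$ with $\sin\pi\theta=1/a_1$. For an integer $r\to\infty$ put
\[
n_1=\lfloor(2r+\theta)^2\rfloor,\qquad n_{j+1}=n_j^2+a_j\quad(1\leq j\leq m),\qquad y=n_{m+1}^{1/2^{m+1}}.
\]
All these numbers tend to $+\infty$. With $\delta_j=y^{2^j}-n_j$ we have $\delta_{m+1}=0$ and
\[
\delta_j=\frac{a_j+\delta_{j+1}}{y^{2^j}+n_j}\qquad(1\leq j\leq m).
\]
Descending induction gives $\delta_j=O(y^{-2})$. So \eqref{eq:near} holds, and the first term of $G_\ell$ tends to $0$. The second one tends to $0$ by \eqref{eq:recover}. Finally, $y=\sqrt{n_1+\delta_1}=2r+\theta+o(1)$, so $\sin\pi y\to1/a_1$, while $z_2-z_1^2\to a_1$. Therefore $G_\ell(y)\to1/a_1^2$. If $S_\ell$ is infinite, $a_1$ can be taken arbitrarily large, and $\liminf G_\ell=0$.
\end{proof}

There is an exponent $K$, independent of $\ell$, such that $G_\ell$, $G_\ell'$ and $G_\ell''$ are $O(y^K)$ for $y\geq1$. Take $N>2(K+1)$ and $y(s)=(1+s^2)^{1/N}$. Then $W_\ell(s)=G_\ell(y(s))$ is admissible and computable, and as $s\to\infty$,
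\[
W_\ell'(s)=O\big(y(s)^{K+1}/s\big)\to0.
\]
It follows that
\[
\liminf_{n\to\infty}W_\ell(n\pi)=\liminf_{s\to\infty}W_\ell(s)=\liminf_{y\to\infty}G_\ell(y).
\]
Lemma \ref{lem:G} and Theorem \ref{th:transfer} now give all four equivalences. \qed

\subsection{Proof of Proposition \ref{prop:upper}}
A positive integer $C$ fails to be an amenability constant of $g_\ell$ exactly when some pair $x,y>0$ satisfies
\[
g_\ell(x)\neq0,\qquad\dist(x,y)<\frac1{C\mu(g_\ell,x)},\qquad\mu(g_\ell,y)>C\mu(g_\ell,x).
\]
The map $\mu(g_\ell,\cdot)$ is continuous with values in $[1,\infty]$, so these pairs form an open set. If the set is nonempty, it contains a rational pair with $g_\ell(y)\neq0$. For such a pair the strict inequalities can be certified by a finite computation. Thus the failing pairs $(\ell,C)$ are computably enumerable. Any number larger than an amenability constant is again one, so $g_\ell$ is amenable if and only if some integer $C$ does not fail. This is a $\Sigma_2^0$ condition.

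The argument applies to the sequence $f_\ell$. Suppose that a computable function $C(\ell)$ gave an amenability constant for every amenable $f_\ell$. Then $S_\ell$ would be infinite exactly when $(\ell,C(\ell))$ fails. The set $\{\ell:S_\ell\text{ is infinite}\}$ would be computably enumerable, which it is not. \qed

\end{document}
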